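# Cholesky Matrix Penalization beyond Sliced Inverse Regression: The Order of the Steps and the Exact Gain from Sparsity

Claude

*Autonomous unpublished manuscript*

> *Abstract:* Cholesky matrix penalization (CHOMP) turns an unpenalized estimator of the central subspace into a sparse one. It extracts eigenvectors from a kernel matrix and then applies the inverse Cholesky factor of the sample covariance matrix. We ask whether the order of these two steps matters, and how much the penalty can improve the estimator it is given. With $n$ observations on $p$ correlated Gaussian covariates, we show that the published versions of CHOMP for sliced average variance estimation and principal Hessian directions have an error of order $p/n$ that no tuning parameter removes. Reversing the steps removes this error. More generally, when $s$ covariates are active, CHOMP reduces the squared error of every affine equivariant estimator, consistent or not, by a factor of order $s\log(p/s)/p$. For a single index and standard Gaussian covariates the factor is $2s\log(p/s)/p$, and we prove, for each equivariant estimator and each link function, that no other post-processing does better. We also prove selection consistency of the projection information criterion for equivariant estimators.

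## 1. Introduction

Let $y$ be a response and $X$ a vector of $p$ covariates with covariance matrix $\Sigma$. Sufficient dimension reduction looks for a $p\times d$ matrix $B$, with $d$ as small as possible, for which
$$y\perp X\mid B^\top X. \tag{1.1}$$
The column space of $B$ is the central subspace. It is often estimated by sliced inverse regression (SIR; Li, 1991). When the link function is symmetric, SIR fails, and one turns to sliced average variance estimation (SAVE; Cook and Weisberg, 1991) or principal Hessian directions (pHd; Li, 1992).

If only $s$ rows of $B$ are non-zero, one hopes to improve the squared error from $p/n$ to about $s\log(p)/n$. Lin, Zhao and Liu (2019) did so for SIR. Tan et al. (2018) obtained sparse rates for generalized eigenvectors from a good initial value. Qian, Ding and Cook (2019) and Jin and Luo (2024) constructed sparse versions of SAVE, the former under near sparsity of the covariance matrices. These methods allow $p>n$, but their analyses use the moment structure of the kernel and give rates up to constants. Nghiem, Hui, Müller and Welsh (2021) proposed Cholesky matrix penalization (CHOMP), a single convex step that can be attached to many methods, with a projection information criterion (PIC) for tuning it. Their theorems concern SIR. They supported the extensions to SAVE and pHd by simulation and left the theory open.

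In this paper, we ask whether it matters that CHOMP extracts eigenvectors before it applies the inverse Cholesky factor. In the population the two orders give the same subspace. In the sample, we show that the published order has error of order $p/n$ once $p\gg n^{1/2}$, in settings where the reverse order has error of order $n^{-1/2}$. The reverse order succeeds because it is affine equivariant, and for no reason specific to SAVE or pHd. This leads to our main results, an upper bound on the error of CHOMP for an arbitrary equivariant initial estimator and a lower bound for all ways of post-processing that estimator. For standard Gaussian covariates the two bounds agree, including the constant. To our knowledge, neither was previously available at this level of generality.

We use the following notation. The orthogonal projection on $\mathrm{col}(A)$ is $\mathcal P(A)$, and $D(A,B)=\|\mathcal P(A)-\mathcal P(B)\|_F$. An unmarked norm is the Euclidean or spectral norm. The set of non-zero rows of $B$ is $S$, and $s=|S|$. The data are $n$ independent copies of $(X,y)$, with covariate mean $\bar x$ and centered design matrix $\mathcal X$. We write $\hat\Sigma=n^{-1}\mathcal X^\top\mathcal X=\hat L\hat L^\top$ for the Cholesky decomposition. Throughout, $n>p$, $p\to\infty$, and $d$ is fixed and known. The letters $c$ and $C$ denote positive constants that may change between lines.

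## 2. A review of CHOMP for SAVE and pHd

Given an unpenalized estimator $\bar B=(\bar\beta_1,\dots,\bar\beta_d)$, which we call the pilot, put $\hat\kappa_j=\hat L^\top\bar\beta_j$ and
$$\hat\beta_j(\mu)=\arg\min_b\ \tfrac12\|\hat L^\top b-\hat\kappa_j\|^2+\mu\sum_{k=1}^p|\bar\beta_{jk}|^{-\gamma}|b_k|,\qquad \mu\ge0. \tag{2.1}$$
This is CHOMP when $\gamma=0$ and adaptive CHOMP when $\gamma>0$. The PIC chooses, among non-zero solutions, one that minimizes
$$D^2\{\hat\beta_j(\mu),\bar\beta_j\}+\tau\|\hat\beta_j(\mu)\|_0,\qquad \tau=\log(p)/p. \tag{2.2}$$

The kernels that we consider have the form
$$\hat Q(\mathcal X)=\sum_{h=1}^H(\mathcal X^\top A_h\mathcal X)^2, \tag{2.3}$$
where $H$ is fixed and each $A_h$ is a symmetric matrix that depends only on the responses and satisfies $A_h\mathbf 1=0$. Let $\Pi_0$ be the centering matrix. For SAVE with equal slices $J_1,\dots,J_H$,
$$A_h=H^{-1/2}(n^{-1}\Pi_0-|J_h|^{-1}\Pi_h),$$
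where $\Pi_h$ centers the entries in $J_h$ and sets the others to zero. For pHd, with eigenvalues ranked by magnitude, $H=1$ and $A_1=n^{-1}\Pi_0\,\mathrm{diag}(y_i-\bar y)\,\Pi_0$. For SIR, $H=1$ and $nA_1$ is the projection on the centered slice indicators.

Nghiem et al. (2021, Section 7) take the leading unit eigenvectors $\hat\eta_j$ of $\hat Q(\mathcal X)$ and set $\hat\kappa_j=\hat L^{-1}\hat\eta_j$, so that $\bar\beta_j=\hat\Sigma^{-1}\hat\eta_j$. We call this the *raw order*.

## 3. Cholesky matrix penalization for equivariant pilots

### 3.1 Estimators

In the *whitened order*, the $\hat\kappa_j$ are the leading unit eigenvectors of $\hat Q(\mathcal X\hat L^{-\top})$, with signs and ties resolved at random. The pilot is then the classical SAVE or pHd estimator, from which Li (2007) also starts. The penalty in (2.1) still acts on the original coordinates, so whitening does not destroy sparsity.

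More generally, let $\bar B$ be any pilot, possibly randomized, normalized by $\bar B^\top\hat\Sigma\bar B=I_d$. We call it *equivariant* if the conditional law of the fitted predictors $\mathcal X\bar B$, given the data, depends only on $\mathrm{col}(\mathcal X)$ and the responses.

The whitened order is equivariant, because its fitted predictors are leading eigenvectors of $\sum_h\{\mathcal P(\mathcal X)A_h\mathcal P(\mathcal X)\}^2$ in $\mathrm{col}(\mathcal X)$. Any other algorithm, including a nonparametric one, becomes equivariant when it is run on $\mathcal X\hat L^{-\top}O$ for a uniformly random orthogonal matrix $O$. Indeed, the columns of this matrix are $n^{1/2}$ times a uniformly random orthonormal basis of $\mathrm{col}(\mathcal X)$.

Let $\theta_1\le\dots\le\theta_d$ be the principal angles between $\mathrm{col}(\mathcal X\bar B)$ and $\mathrm{col}(\mathcal XB)$. We measure the error of the pilot by
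$$t=\Big(\sum_{j=1}^d\sin^2\theta_j\Big)^{1/2}\Big/\cos\theta_d .$$
For a single index, $t=\tan\theta_1$.

### 3.2 The Cholesky step as a linear regression

Let $\tilde\beta_j=B(B^\top\hat\Sigma B)^{-1}B^\top\hat\Sigma\bar\beta_j$ and $\tilde B=(\tilde\beta_1,\dots,\tilde\beta_d)$. Each $\tilde\beta_j$ lies in the central subspace and vanishes outside $S$. Since $\hat L^\top\tilde\beta_j$ is the projection of the unit vector $\hat\kappa_j$ on $\mathrm{col}(\hat L^\top B)$, we can write
$$\hat\kappa_j=\hat L^\top\tilde\beta_j+\sigma_ju_j,\qquad \sigma_j^2=1-\tilde\beta_j^\top\hat\Sigma\tilde\beta_j, \tag{3.1}$$
where $u_j$ is a unit vector orthogonal to $\mathrm{col}(\hat L^\top B)$, drawn uniformly if $\sigma_j=0$. The singular values of $\hat L^\top\tilde B$ are the $\cos\theta_j$, and $\sum_j\sigma_j^2=\sum_j\sin^2\theta_j$.

**Proposition 1.** *Let $X$ be Gaussian with nonsingular covariance, and let the pilot be equivariant. Given $(\hat\Sigma,\tilde B)$, each $u_j$ is uniform on the unit sphere of $\mathrm{col}(\hat L^\top B)^\perp$.*

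Thus (3.1) is a sparse regression with $p$ observations and spherical errors, in finite samples and for every link function. Unconditional versions of this rotation argument appear in El Karoui et al. (2013) for M-estimators and in Zhao, Sur and Candès (2022) for logistic regression. Huang and Janson (2020) condition on $\hat\Sigma$ to construct knockoffs. The least squares approximation of Wang and Leng (2007) is an asymptotic counterpart for fixed $p$.

### 3.3 A tuning rule that does not depend on the pilot

The noise level in (3.1) is unknown, so we use the square-root Lasso of Belloni, Chernozhukov and Wang (2011). Fix $a>2$, let $\hat m^2=\max_k\hat\Sigma_{kk}$, and choose $s_0\in[1,s]$; the choice $s_0=1$ is always available. Let $\hat B$ have columns
$$\hat\beta_j\in\arg\min_b\ \|\hat L^\top b-\hat\kappa_j\|+\nu\|b\|_1,\qquad \nu=\hat m\{a\log(p/s_0)/p\}^{1/2}. \tag{3.2}$$
By the first-order conditions, $\hat\beta_j$ is the CHOMP estimator with $\mu=\nu\|\hat L^\top\hat\beta_j-\hat\kappa_j\|$. The rule requires no knowledge of the link function or of the accuracy of the pilot.

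## 4. Theoretical Results

All proofs are in the Supplementary Material. We normalize $B^\top\Sigma B=I_d$, put $Z=\mathcal XB$, and write $\beta$ for $B$ when $d=1$. We use three conditions.

**(C1)** $X$ is Gaussian, and the eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

**(C2)** With probability tending to one, the eigenvalues of $\sum_h(Z^\top A_hZ)^2$ lie in $[c,C]$, and for each $h$,
$$|\mathrm{tr}A_h|+\|A_h\|_F+\|A_hZ\|_F+p^{1/2}\|A_h\|\le Cn^{-1/2}.$$

**(C3)** We have $d=1$, $s\ge3$ is fixed, and $\min_{k\in S}|\beta_k|\ge c$. The $s\times3$ matrix with columns $(\Sigma\beta)_S$, $(\Sigma^2\beta)_S$ and $\{\mathrm{sign}(\beta_k)|\beta_k|^{-\gamma}\}_{k\in S}$ has smallest singular value at least $c$. Also, $n\sum_h\|A_h\|_F^2\ge c$ with probability tending to one.

To interpret (C2), suppose that the law of $(B^\top X,y)$ is fixed, $y$ is continuous, and the population kernel has rank $d$. The law of large numbers then gives (C2) for SAVE. It gives (C2) for pHd if $\mathbb Ey^4<\infty$ and $p\max_iy_i^2\le Cn$ with probability tending to one. The quantity $n\sum_h\|A_h\|_F^2$ tends to $H-1$ for SAVE and to $\mathrm{var}(y)$ for pHd.

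The rank requirement in (C3) excludes coincidences, such as $\Sigma=I_p$ or a bias that shrinkage happens to cancel. For an example, take the autoregressive correlation $\Sigma_{jk}=0.5^{|j-k|}$ used by Nghiem et al. (2021), and $\beta\propto(1,1,1,0,\dots,0)^\top$. Up to scale, the first column is $(7/4,2,7/4)^\top$ and the third is $(1,1,1)^\top$. The last and first entries of the second column differ by $7/16+o(1)$. The requirement therefore holds for every $\gamma$.

We begin with the raw order.

**Theorem 1.** *Fix $\gamma\ge0$ and assume (C1)–(C3). There is $c_0>0$ such that, if $p/n^{1/2}\to\infty$ and $p\le c_0n$, then in the raw order*
$$\inf_{\mu\ge0}D\{\hat\beta(\mu),\beta\}\ge c\,p/n$$
*with probability tending to one. If $\gamma\ge1$, the infimum is also at most $Cp/n$ with probability tending to one.*

The published CHOMP-SAVE and CHOMP-pHd estimators therefore miss the rate $\{s\log(p)/n\}^{1/2}$ once $p^2\gg n\log p$, even with oracle tuning. They are inconsistent when $p/n$ tends to a small positive limit. The cause is a bias of the leading eigenvector in the direction $\Sigma^2\beta$, proportional to $\mathrm{tr}(\Sigma)\sum_h\|A_h\|_F^2$. It affects the active coordinates, so variable selection cannot remove it. For SIR this coefficient is only of order $p/n^2$.

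Two related effects are known. Li and Zhu (2007) studied the bias of SAVE with small slices and fixed $p$. Zhang et al. (2023) computed the limiting overlap of pHd-type eigenvectors with a random dense index under correlated designs. Neither considered penalization.

The next theorem assumes nothing about the link function or the accuracy of the pilot.

**Theorem 2.** *Assume (C1), $s=o(p)$ and $s\log(p/s_0)=o(p)$. For every equivariant pilot, the estimator (3.2) satisfies*
$$D^2(\hat B,B)\le\{2a+o_p(1)\}\Big(\frac{C_{\max}}{C_{\min}}\Big)^2\,\frac{s\log(p/s_0)}{p}\;t^2 .$$
*The same holds if $s$ is only an upper bound on $|S|$.*

*Suppose instead that $X$ has an elliptical density whose scale matrix obeys the eigenvalue bounds in (C1), and that the eigenvalues of $\hat\Sigma$ lie in $[c,C]$ with probability tending to one. Then, for sufficiently large fixed $a$, we have $D^2(\hat B,B)\le Ct^2s\log(p/s_0)/p$ with probability tending to one.*

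For a single index, CHOMP is thus consistent as soon as $\cos^2\theta_1\gg s\log(p)/p$. A direction guessed at random has $\cos^2\theta_1$ of order $1/p$, so the pilot may be asymptotically orthogonal to the truth.

**Corollary 1.** *Assume (C1), (C2) and the sparsity conditions of Theorem 2. There is $c_0>0$ such that, if $p\le c_0n$, then in the whitened order*
$$t^2\le Cp/n\qquad\text{and}\qquad D^2(\hat B,B)\le Cs\log(p/s_0)/n$$
*with probability tending to one.*

The corollary needs neither sparsity of $\Sigma$ nor a condition such as $s^2\ll n$. With $s_0=s$ it covers every $s=o(p)$.

We next show that the factor in Theorem 2 cannot be improved for any pilot. Let
$$\Theta=\{\beta:\|\beta\|_0\le s,\ 1\le\|\beta\|\le1+1/p\}.$$
Here we relax the normalization of $\beta$ slightly, which does not affect the loss.

**Theorem 3.** *Let $X\sim N(0,I_p)$ and $y=f(\beta^\top X,\varepsilon)$ with $\varepsilon$ independent of $X$. Take any sequence of link functions and equivariant pilots. Fix $\delta\in(0,1)$, and suppose that $s\to\infty$ and $s\le p^{1-\delta}$. Let $t_n>0$ be constants such that*
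$$r_n^2=4t_n^2\,s\log(p/s)/p\to0 .$$
*Then every estimator $\check\beta$ that is a function of $(\hat\Sigma,\bar\beta)$ satisfies*
$$\inf_{\beta\in\Theta}\mathrm{pr}\big\{t_n\le t\le pt_n,\ \ D(\check\beta,\beta)\le(1-\delta)r_n\big\}\to0 .$$

Suppose that $t/t_n\to1$ in probability, uniformly over $\Theta$. Theorem 3 then says that every post-processing of the pilot has worst-case error at least $\{1-o(1)\}r_n$, even if $f$ and $s$ are known. Theorem 2, with $s_0=s$ and $a$ close to $2$, comes arbitrarily close to this value. Since $D^2$ is twice the squared sine of the angle, the best possible factor of reduction in the squared tangent is exactly
$$2s\log(p/s)/p .$$

For the Gaussian linear model the constant $2$ is known (Su and Candès, 2016). The usual likelihood arguments do not apply directly here. An arbitrary pilot may encode information about $\beta$ in its angle, and the laws of $\hat\kappa$ under different values of $\beta$ may be mutually singular.

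Finally, we consider the PIC. Let $\xi=\min_{k\in S}\beta_k^2/\|\beta\|^2$.

**Theorem 4.** *Assume (C1), $d=1$, $\gamma>0$ and $\limsup p/n<1$. There is $t_0>0$ with the following property. Suppose that the pilot is equivariant, $\mathrm{pr}(t\le t_0)\to1$, and*
$$\tau=o(\xi),\qquad st^2=o_p(\log p),\qquad (s+\log p)(t^2\tau/\xi)^\gamma=o_p(1).$$
*Then the adaptive CHOMP estimator $\hat\beta$ selected by (2.2) has support $S$ with probability tending to one, and $D(\hat\beta,\beta)=O_p\{t(s/p)^{1/2}\}$.*

By Corollary 1, the whitened order meets these conditions in the setting of Theorem 1, for $\gamma>0$ and $c_0$ small. Its error with PIC tuning is then $O_p(n^{-1/2})$, against at least $cp/n$ for the raw order with oracle tuning.

The PIC theorem of Nghiem et al. (2021) concerns SIR and requires $p/n\lesssim\tau$, that is, $p^2\lesssim n\log p$. Theorem 4 allows $p$ proportional to $n$. It also explains why the penalty need not involve $n$: in (3.1), the noise variance per coordinate is at most about $1/p$.

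## 5. Discussion

CHOMP does extend beyond SIR, provided that its Cholesky step comes first. It then applies to any equivariant method with a common tuning rule, and in the setting of Theorem 3 no other use of the pilot is better. For sparse estimation with $n>p$, it is therefore enough to bound the angle between an unpenalized equivariant estimator and the truth.

Our results have limits. They require $n>p$, and they use Gaussian or elliptical symmetry. Theorem 3 does not restrict procedures that return to the responses, since these may improve on a poor pilot. The results other than Proposition 1 are asymptotic, and we have not carried out a numerical study.

---

# Supplementary Material

## A. Additional Lemmas and Propositions

Put $\epsilon=(p/n)^{1/2}$. Bounds on random quantities that involve $c$ or $C$ are understood to hold with probability tending to one. We use four standard facts.

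**(F1)** If $u$ is uniform on the unit sphere of a $q$-dimensional subspace and $\|v\|\le1$, then $\mathbb E(v^\top u)^2\le1/q$ and $\mathrm{pr}(|v^\top u|>x)\le2e^{-qx^2/2}$ (Ball, 1997, Lemma 2.2).

**(F2)** For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix $G$ lie within $p^{1/2}+x$ of $m^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Under (C1), it follows that $\|\hat\Sigma-\Sigma\|\le C\epsilon$, and that the eigenvalues of $\hat\Sigma$ lie in $[c,C]$ if $\limsup p/n<1$.

**(F3)** For a standard Gaussian vector $g$, we have $|g^\top Ag-\mathrm{tr}A|\le C(\|A\|_Fx^{1/2}+\|A\|x)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 6.2.1).

**(F4)** For $G$ and $g$ as above and $T\subset\mathbb R^p$, we have $\mathbb E\sup_{v\in T}\big|\|Gv\|-m^{1/2}\|v\|\big|\le C\,\mathbb E\sup_{v\in T}|g^\top v|$ (Vershynin, 2018, Theorem 9.1.1).

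### A.1 Proof of Proposition 1

Let $U=n^{-1/2}\mathcal X\hat L^{-\top}$ and $F=n^{-1/2}\mathcal X\bar B$, so that $(\hat\kappa_1,\dots,\hat\kappa_d)=U^\top F$. The law of a Gaussian design is invariant under orthogonal transformations of $\mathbb R^n$ that fix $\mathbf 1$. Hence, given $(\hat\Sigma,\bar x)$, the matrix $U$ is uniform among matrices with orthonormal columns orthogonal to $\mathbf 1$.

Condition on $(\hat\Sigma,\bar x)$. By (1.1) and equivariance, the law of $F$ given $U$ depends only on $U\hat L^\top B$ and $\mathrm{col}(U)$. Let $O$ be an orthogonal matrix that fixes $\mathrm{col}(\hat L^\top B)$ pointwise. Replacing $U$ by $UO$ changes neither of these objects, nor the law of $U$. Thus $(UO,F)$ has the law of $(U,F)$, and $O^\top U^\top F$ has the law of $U^\top F$. Multiplication by $O^\top$ fixes $\hat L^\top\tilde B$ and acts as an arbitrary orthogonal map on the residuals in (3.1). The claim follows. ∎

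### A.2 The sample kernel

Since $A_h\mathbf 1=0$, in (2.3) and (C2) we may replace $\mathcal X$ by an uncentered design with mean zero, and we do so in this subsection. Under (C1),
$$\mathcal X=ZB^\top\Sigma+W,\qquad W=G\Gamma^{1/2},\qquad \Gamma=\Sigma-\Sigma BB^\top\Sigma,$$
where $G$ is standard Gaussian and independent of $Z$ and the responses. Thus $\mathcal X^\top A_h\mathcal X=\Sigma B(Z^\top A_hZ)B^\top\Sigma+E_h$, where
$$E_h=\Sigma BZ^\top A_hW+W^\top A_hZB^\top\Sigma+W^\top A_hW.$$
We condition on values of $Z$ and the responses for which the bounds in (C2) hold.

**Lemma 1.** *Under (C1) and (C2), $\|E_h\|\le C\epsilon$.*

*Proof.* The columns of $W^\top A_hZ$ are centered Gaussian with covariance at most $Cn^{-1}I_p$, so their norms are at most $C\epsilon$. For the last term, apply (F3) with $x=3p$ to $v^\top W^\top A_hWv$, for $v$ in a $1/4$-net of the unit sphere with at most $9^p$ points. A union bound gives
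$$\|W^\top A_hW\|\le C(|\mathrm{tr}A_h|+p^{1/2}\|A_h\|_F+p\|A_h\|)\le C\epsilon. \qquad ∎$$

**Proposition 2.** *Assume (C1), (C2), $d=1$ and $p\le c_0n$ with $c_0$ small. Let $\eta=\Sigma\beta/\|\Sigma\beta\|$ and $a_h=\|\Sigma\beta\|^2Z^\top A_hZ$, and choose the sign of $\hat\eta$ so that $\hat\eta^\top\eta\ge0$. Then $\|\hat\eta-\eta\|\le C\epsilon$. Moreover, for any deterministic unit vector $v\perp\eta$,*
$$|v^\top\hat\eta-\phi_n\,v^\top\Sigma\eta|\le C\epsilon^3+O_p(n^{-1/2}),\qquad \phi_n=\frac{\mathrm{tr}(\Sigma)\sum_h\|A_h\|_F^2}{\sum_ha_h^2}.$$

*Proof.* We have $\hat Q=\sum_h(a_h\eta\eta^\top+E_h)^2$, which by Lemma 1 is within $C\epsilon$ of $(\sum_ha_h^2)\eta\eta^\top$. The Weyl and Davis–Kahan inequalities give $\|\hat\eta-\eta\|\le C\epsilon$ and $|\hat\lambda-\sum_ha_h^2|\le C\epsilon$, where $\hat\lambda$ is the leading eigenvalue. Multiplying $\hat Q\hat\eta=\hat\lambda\hat\eta$ by $v^\top$ gives
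$$\hat\lambda\,v^\top\hat\eta=\sum_h\{a_h(v^\top E_h\eta)(\eta^\top\hat\eta)+v^\top E_h^2\eta\}+R,\qquad |R|\le C\epsilon^3. \tag{A.1}$$
For bounded deterministic vectors $w$ and $w'$, computing means and variances under (C2) shows that
$$(Gw)^\top A_hZ=O_p(n^{-1/2}),\qquad (Gw)^\top A_hGw'=O_p(n^{-1/2}). \tag{A.2}$$
In particular, $v^\top E_h\eta=O_p(n^{-1/2})$.

It remains to evaluate $v^\top E_h^2\eta$. Put $f=A_hWv$ and $f'=A_h(\|\Sigma\beta\|Z+W\eta)$, both of norm $O_p(n^{-1/2})$. Let $\Pi$ project on the span of $\Gamma^{1/2}v$ and $\Gamma^{1/2}\eta$. Then $W'=G(I-\Pi)\Gamma^{1/2}$ is independent of $(f,f')$. As $\Pi$ has rank at most two, (A.2) gives, in Euclidean norm,
$$E_hv=W'^\top f+O_p(n^{-1/2}),\qquad E_h\eta=W'^\top f'+O_p(n^{-1/2}).$$
Given $(f,f')$, the inner product of $W'^\top f$ and $W'^\top f'$ has mean $f^\top f'\{\mathrm{tr}\Sigma+O(1)\}$. Its variance is at most $Cp\|f\|^2\|f'\|^2=O_p(p/n^2)$.

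In turn, $f^\top f'$ has mean $\|A_h\|_F^2\,v^\top\Gamma\eta=\|A_h\|_F^2\,v^\top\Sigma\eta$. Its standard deviation is at most $C\|A_h\|(\|A_hZ\|+\|A_h\|_F)\le C/(np^{1/2})$. Since $p^{1/2}/n\le n^{-1/2}$, we obtain
$$v^\top E_h^2\eta=\mathrm{tr}(\Sigma)\|A_h\|_F^2\,v^\top\Sigma\eta+O_p(n^{-1/2}).$$
Insert this in (A.1). Replacing $\hat\lambda$ by $\sum_ha_h^2$ costs at most $C\epsilon^3$. ∎

### A.3 A point on the adaptive path

Let $d=1$, and let $\beta^o$ minimize $\|\hat L^\top b-\hat\kappa\|$ over vectors supported on $S$. The next lemma is the usual primal–dual construction.

**Lemma 2.** *Suppose that the eigenvalues of $\hat\Sigma$ lie in $[c,C]$, that $\gamma>0$, and that for some $0<w<\rho$,*
$$\max\big(|\bar\beta_k|,|\{\hat\Sigma(\bar\beta-\beta^o)\}_k|\big)\le w\quad(k\notin S),\qquad \min(|\bar\beta_k|,|\beta_k^o|)\ge\rho\quad(k\in S).$$
*If $\zeta=s^{1/2}(w/\rho)^\gamma$ is below a small constant, then $\hat\beta(2w^{1+\gamma})$ has support $S$ and lies within $Cw\zeta$ of $\beta^o$.*

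*Proof.* Let $\mu=2w^{1+\gamma}$ and $z_k=\mathrm{sign}(\beta^o_k)|\bar\beta_k|^{-\gamma}$ for $k\in S$. Define $b_S=\beta_S^o-\mu\hat\Sigma_{SS}^{-1}z$ and $b_{S^c}=0$. Then $\|b-\beta^o\|\le Cw\zeta<\rho$. So $b_S$ has the signs of $\beta_S^o$, and the optimality conditions for (2.1) hold on $S$. For $k\notin S$,
$$|\{\hat\Sigma(\bar\beta-b)\}_k|\le w+Cw\zeta\le2w\le\mu|\bar\beta_k|^{-\gamma}.$$
Hence $b$ minimizes the strictly convex objective in (2.1). ∎

## B. Proof of Main Theorems

### B.1 Proof of Theorem 1

Let $\beta^\dagger=\Sigma^{-1}\eta=\beta/\|\Sigma\beta\|$. By (F2) and Proposition 2, $\|\bar\beta-\beta^\dagger\|\le C\epsilon$. Also $c\epsilon^2\le\phi_n\le C\epsilon^2$ and $n^{-1/2}=o(\epsilon^2)$. The vectors supported on $S$ and orthogonal to $\eta$ form a deterministic space of fixed dimension. Applying Proposition 2 to an orthonormal basis shows that it holds uniformly over unit vectors in this space.

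*Lower bound.* Let $z_k=\mathrm{sign}(\beta_k)|\bar\beta_k|^{-\gamma}$ for $k\in S$. Up to a factor bounded above and below, $z$ is within $C\epsilon$ of the third column in (C3). For small $c_0$ there is therefore a unit vector $v$ supported on $S$ with
$$v^\top\eta=0,\qquad v_S^\top z=0,\qquad v^\top\Sigma\eta\ge c.$$
This vector does not depend on $\mu$, and Proposition 2 gives $v^\top\hat\eta\ge c\epsilon^2$.

Fix any $\mu$ and write $D=D\{\hat\beta(\mu),\beta\}$. We may assume that $D$ is below a small constant, so that $\hat\beta\ne0$. Comparing (2.1) at $\hat\beta$ and at zero gives $\|\hat L^\top\hat\beta\|\le2\|\hat\kappa\|$, and hence $\|\hat\beta\|\le C$.

Write $\hat\beta=\alpha\beta+e$ with $e\perp\beta$, so that $\|e\|=\|\hat\beta\|D/\sqrt2$. Since $D$ is small, $\hat\beta_S$ has the signs of $\alpha\beta_S$. The optimality conditions on $S$ then read $\hat\eta_S=(\hat\Sigma\hat\beta)_S\pm\mu z$. Multiplying by $v_S^\top$ eliminates $\mu$ and leaves
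$$c\epsilon^2\le v^\top\hat\eta=\alpha\,v^\top(\hat\Sigma-\Sigma)\beta+v^\top\hat\Sigma e\le C\|\hat\Sigma_{SS}-\Sigma_{SS}\|+CD.$$
The first term on the right is $O_p(n^{-1/2})$. Thus $D\ge c\epsilon^2$ simultaneously for all $\mu$.

*Upper bound.* Since $\beta_S^o=\hat\Sigma_{SS}^{-1}\hat\eta_S$, we have $\|\beta^o-\beta^\dagger\|\le C\epsilon$. Lemma 2 applies with $w=C\epsilon$ and $\rho=c$. For $\gamma\ge1$ it gives a solution within $C\epsilon^{1+\gamma}\le C\epsilon^2$ of $\beta^o$. By Proposition 2, $\|\hat\eta_S-\alpha'\eta_S\|\le C\epsilon^2$ for some $\alpha'\in[1/2,2]$. As $\eta_S=\Sigma_{SS}\beta_S^\dagger$, it follows that $\|\beta^o-\alpha'\beta^\dagger\|\le C\epsilon^2$. ∎

### B.2 Proof of Theorem 2

We use only that $S$ has $s$ elements and contains the non-zero rows of $B$.

*Restricted eigenvalues.* For fixed $\ell\ge1$, let $K=\{v:\|v\|=1,\ \|v\|_1\le\ell s^{1/2}\}$. For $h\sim N(0,\Sigma)$ and $x>0$,
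$$\sup_{v\in K}|h^\top v|\le x\ell s^{1/2}+\Big\{\sum_k(|h_k|-x)_+^2\Big\}^{1/2}.$$
Since $s=o(p)$, letting $x\to\infty$ slowly shows that the expectation is $o(p^{1/2})$. Now (F4), with $m=n-1\ge p$ and $T=\Sigma^{1/2}K$, gives
$$C_{\min}-o_p(1)\le v^\top\hat\Sigma v\le C_{\max}+o_p(1)\quad\text{uniformly over }v\in K. \tag{B.1}$$
In particular, $\hat m^2\le C_{\max}+o_p(1)$ and $\nu^2s=o_p(1)$.

*The score.* Drop the index $j$. Put $g=\hat Lu$ and $\nu_0^2=2\hat m^2\log(p/s_0)/(p-d)$, so that $\nu_0/\nu\to(2/a)^{1/2}<1$. As in Sun and Zhang (2013), we separate the excess of the score over $\nu_0$ by setting
$$V^2=\|g_S\|^2+\sum_{k\notin S}(|g_k|-\nu_0)_+^2 .$$
Given $\hat\Sigma$, Proposition 1 and (F1) yield $\mathbb Eg_k^2\le\hat m^2/(p-d)$ and
$$\mathrm{pr}(|g_k|>\nu_0+x)\le2(s_0/p)\exp\{-(p-d)x^2/(2\hat m^2)\}.$$
Integration gives $\mathbb E(V^2\mid\hat\Sigma)\le5s\hat m^2/(p-d)$. As $p/s_0\to\infty$, we conclude that $V=o_p(\nu s^{1/2})$. For every vector $e$,
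$$g^\top e\le\nu_0\|e_{S^c}\|_1+V\|e\|. \tag{B.2}$$

*One direction.* Let $e=\hat\beta-\tilde\beta$, $\hat\sigma=\|\sigma u-\hat L^\top e\|$ and $\Delta=\|e_S\|_1-\|e_{S^c}\|_1$. Note that $\|\tilde\beta\|_1-\|\hat\beta\|_1\le\Delta$. The Cauchy–Schwarz inequality and the definition (3.2) give, respectively, the two sides of
$$-g^\top e\le\hat\sigma-\sigma\le\nu\Delta.$$
With (B.2), this implies $(\nu-\nu_0)\|e_{S^c}\|_1\le(\nu s^{1/2}+V)\|e\|$. Hence $\|e\|_1\le\ell s^{1/2}\|e\|$ for an $\ell$ depending only on $a$. It follows that both $\nu|\Delta|$ and $|\hat\sigma-\sigma|$ are at most $C\nu s^{1/2}\|e\|$.

The optimality condition is $\sigma g-\hat\Sigma e=\nu\hat\sigma z$, where $z$ is a subgradient of the $\ell_1$ norm at $\hat\beta$. This also holds when $\hat\sigma=0$, since both sides then vanish. As $-z^\top e\le\Delta$,
$$e^\top\hat\Sigma e\le\sigma(g^\top e+\nu\Delta)+\nu(\hat\sigma-\sigma)\Delta\le\sigma(\nu s^{1/2}+V)\|e\|+C\nu^2s\|e\|^2 .$$
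By (B.1),
$$\|\hat\beta_j-\tilde\beta_j\|\le\{1+o_p(1)\}\,\sigma_j\nu s^{1/2}/C_{\min}. \tag{B.3}$$

*The subspace.* We may assume that $\cos\theta_d>0$. Every vector in $\mathrm{col}(\tilde B)$ is $s$-sparse. By (B.1), the smallest singular value of $\tilde B$ satisfies $\sigma_{\min}^2(\tilde B)\ge\cos^2\theta_d/\{C_{\max}+o_p(1)\}$. Since $\hat B$ has rank at most $d$,
$$D^2(\hat B,B)\le2\|\{I-\mathcal P(\hat B)\}\mathcal P(B)\|_F^2\le\frac{2\|\{I-\mathcal P(\hat B)\}\tilde B\|_F^2}{\sigma_{\min}^2(\tilde B)}\le\frac{2\|\hat B-\tilde B\|_F^2}{\sigma_{\min}^2(\tilde B)}.$$
Inserting (B.3) proves the Gaussian case.

*Elliptical covariates.* The assumption on $\hat\Sigma$ replaces (B.1), so only the score needs attention. If $\sigma=0$, the argument for one direction works with $g=0$. Otherwise, let $r$ be the residual of $\mathcal X\bar\beta$ after projection on $\mathrm{col}(\mathcal XB)$. Then $\sigma\Sigma^{-1/2}g=n^{-1}(\mathcal X\Sigma^{-1/2})^\top r$, where $\Sigma$ is now the scale matrix.

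Apply to the standardized covariates an orthogonal map that fixes $\mathrm{col}(\Sigma^{1/2}B)$ pointwise. This preserves their law, the indices and $\mathrm{col}(\mathcal X)$, and hence their joint law with $r$. So the direction $u'$ of $\Sigma^{-1/2}g$ is uniform in $\mathrm{col}(\Sigma^{1/2}B)^\perp$. As $\|g\|\le C$, we have $|g_k|\le C|(\Sigma^{1/2}u')_k|$ for all $k$. The bound on $V$ therefore holds with a constant in place of $\hat m$ in $\nu_0$. For large $a$ we have $\nu_0\le\nu/2$, and the rest of the proof is unchanged. ∎

### B.3 Proof of Corollary 1

By equivariance, the law of $t$ is unchanged if we transform the covariates so that $\Sigma=I_p$ and whiten with $\hat\Sigma^{-1/2}$. By (F2) and Lemma 1, the whitened kernel is then within $C\epsilon$ of $B\{\sum_h(Z^\top A_hZ)^2\}B^\top$. By (C2) and the Davis–Kahan inequality, its leading eigenspace is within $C\epsilon$ of $\mathrm{col}(B)$, and hence of $\mathrm{col}(\hat\Sigma^{1/2}B)$. Its principal angles with the latter space are the $\theta_j$. Thus $t\le C\epsilon$ for small $c_0$, and Theorem 2 gives the second bound. ∎

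### B.4 Proof of Theorem 3

We put a prior on $\Theta$ and show that the event in the theorem has vanishing probability under the joint law. The prior includes a small three-dimensional perturbation, which gives $\hat\kappa$ a density whatever the pilot.

Let $c_1=1-\delta/2$, $q=s-2$ and $\lambda=c_1t_n\{2\log(p/s)/p\}^{1/2}$. Then $\lambda q^{1/2}\sim c_1r_n/\sqrt2\to0$. Draw $j_1,\dots,j_q$ without replacement from $\{3,\dots,p\}$, and let $J$ be the set that they form. With $e_k$ the coordinate vectors, put
$$\beta^*=e_1+\lambda\sum_{k\in J}e_k,\qquad E=\mathrm{span}(e_1,e_2,\beta^*).$$
Draw $\beta$ uniformly from the vectors in $E$ that have norm in $[1,1+1/p]$ and make an angle at most $\lambda/p$ with $\beta^*$. This set lies in $\Theta$ and has volume at least $\lambda^2/p^3$.

Let $\mathcal A=\{t_n\le t\le pt_n\}$. Fix an integer $m>6/\{\delta(1-c_1)\}$ and put $N=m\log(p/s)$. For fixed $M$, let $T$ be any set of at most $Ms$ indices computed from $(\hat\Sigma,\hat\kappa)$. We first prove that
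$$\mathrm{pr}(\mathcal A,\ j_1,\dots,j_m\in T)\to0. \tag{B.4}$$

*Step 1: the law of the angle.* Put $\ell=\|\hat L^\top\beta\|$, $v=\hat L^\top\beta/\ell$ and $\rho=\hat\kappa^\top v$, so that $t^2=(1-\rho^2)/\rho^2$. By Proposition 1, given $(\beta,\hat\Sigma,\rho)$,
$$\hat\kappa=\rho v+(1-\rho^2)^{1/2}u,\qquad u\text{ uniform on the unit sphere of }v^\perp. \tag{B.5}$$
In the notation of Section A.1, $\rho=F^\top Uv$. The law of $(Uv,\mathrm{col}\,U)$ does not depend on $v$, and the responses are generated from the indices $n^{1/2}\ell\,Uv+(\bar x^\top\beta)\mathbf 1$. So the law of $\rho$ given $(\beta,\hat\Sigma,\bar x)$ depends only on $(\ell,\bar x^\top\beta)$.

Given $(\beta,\hat\Sigma)$, the variable $\bar x^\top\beta$ is $N(0,\|\beta\|^2/n)$, whose density is at most twice that of $N(0,4/n)$. The law of $\rho$ given $(\beta,\hat\Sigma)$ is therefore at most $2\pi_\ell$, for a probability measure $\pi_\ell$ that depends on $(\beta,\hat\Sigma)$ only through $\ell$.

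*Step 2: localization.* Let $\beta_0=e_1+\lambda\sum_{i>m}e_{j_i}$ and $v_0=\hat L^\top\beta_0/\|\hat L^\top\beta_0\|$. Let $\mathcal G$ be the event that $|w^\top\hat\Sigma w-1|\le n^{-1/4}$ for all unit vectors $w$ in $E+\mathrm{span}(\beta_0)$. This space has dimension at most four and is independent of $\hat\Sigma$, so $\mathrm{pr}(\mathcal G)\to1$.

On $\mathcal G$, the angle $\psi$ between $v$ and $v_0$ satisfies $\psi^2\sim m\lambda^2=2c_1^2t_n^2N/p$. By (B.5),
$$1-(\hat\kappa^\top v_0)^2\le(1-\rho^2)\{1+\psi^2/t^2+2|u^\top v_0|/t\}.$$
By (F1), $u^\top v_0=O_p(\psi p^{-1/2})$. On $\mathcal A\cap\mathcal G$, the last term in braces is thus $O_p(N^{1/2}/p)=o_p(N/p)$. Since $c_1^2<c_1$, outside an event of vanishing probability $\mathcal A$ implies that
$$\hat\kappa\in K_\rho=\big\{\kappa:\ 1-(\kappa^\top v_0)^2\le(1-\rho^2)(1+2c_1N/p)\big\}.$$

Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^p$, and let $h(x)\propto(1-x^2)^{(p-3)/2}$ be the density of one coordinate. The set $\{x\in[-1,1]:1-x^2\le A\}$ has length at most $2A$. Hence
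$$\omega(K_\rho)\le2h(\rho)(1-\rho^2)(1+2c_1N/p)^{(p-1)/2}\le2h(\rho)(1-\rho^2)e^{c_1N}. \tag{B.6}$$

*Step 3: a dominating measure.* Suppose first that $v$ is uniform on the unit sphere of a three-dimensional subspace and that $\rho$ is fixed, with $0<|\rho|<1$. We claim that the law of (B.5) is then at most $\omega/\{2|\rho|h(\rho)\}$.

To see this, draw $\kappa\sim\omega$ independently of $v$. Then $\kappa^\top v$ has density $h$, and the law in question is that of $\kappa$ given $\kappa^\top v=\rho$. Given $\kappa$, Archimedes' theorem shows that $\kappa^\top v$ is uniform on a symmetric interval, so its density at $\rho$ is at most $1/(2|\rho|)$. Bayes' formula proves the claim for almost every $\rho$, and weak continuity in $\rho$ gives it for the rest.

Now condition on a value of $(\hat\Sigma,j_1,\dots,j_q)$ in $\mathcal G$. The vector $\hat L^\top\beta$ has norm at most $2$ and density at most $2p^3/\lambda^2$ in the three-dimensional space $\hat L^\top E$. Pass to the polar coordinates $(\ell,v)$ and use Step 1 and the claim. On $0<|\rho|<1$, the law of $(\rho,\hat\kappa)$ is at most
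$$\frac{Cp^3}{\lambda^2}\int_0^2\frac{\pi_\ell(d\rho)\,\omega(d\kappa)}{|\rho|\,h(\rho)}\,d\ell .$$
Let $\Lambda$ be the restriction of this measure to the pairs $(\rho,\kappa)$ for which $\mathcal A$ holds and $\kappa\in K_\rho$. It does not depend on $j_1,\dots,j_m$. On $\mathcal A$ we have $(1-\rho^2)/|\rho|\le t^2\le p^2t_n^2\le Cp^3\lambda^2$. By (B.6), the total mass of $\Lambda$ is at most $Cp^6e^{c_1N}$.

*Step 4: counting.* For fixed $\hat\Sigma$, $j_{m+1},\dots,j_q$ and $\kappa$, the proportion of choices of $(j_1,\dots,j_m)$ that lie in $T$ is at most $\{Ms/(p-s)\}^m\le Ce^{-N}$. Integrating against $\Lambda$, the probability in (B.4) is at most
$$o(1)+Cp^6e^{-(1-c_1)N}.$$
This tends to zero by the choice of $m$, because $N\ge m\delta\log p$. Thus (B.4) holds.

Given $J$, $\beta$ and the data, the ordering of $J$ is uniform. If $|T\cap J|\ge\alpha q$ for a fixed $\alpha>0$, then $j_1,\dots,j_m\in T$ with conditional probability at least $(\alpha/2)^m$ for large $q$. So (B.4) implies
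$$\mathrm{pr}(\mathcal A,\ |T\cap J|\ge\alpha q)\to0\quad\text{for every }\alpha>0. \tag{B.7}$$

*Step 5: from estimation to selection.* Fix $c_2$ with $(1-\delta)/c_1<c_2<1$, and let $\zeta=(1-c_2)/2$ and $M=\lceil1+\zeta^{-2}\rceil$. Let $T$ index the $Ms$ entries of $\check\beta$ that are largest in magnitude.

Suppose that $D(\check\beta,\beta)\le(1-\delta)r_n$, and rescale $\check\beta$ to be the projection of $\beta^*$ on its span. For large $n$, $\|\check\beta-\beta^*\|\le c_2\lambda q^{1/2}$. At most $q+1+q/\zeta^2\le Ms$ entries then satisfy $|\check\beta_k|\ge\zeta\lambda$, so all of them belong to $T$. At most $qc_2^2/(1-\zeta)^2$ indices in $J$ fail this inequality. Hence $|T\cap J|\ge\alpha q$ with $\alpha=1-c_2^2/(1-\zeta)^2>0$, and (B.7) completes the proof. ∎

### B.5 Proof of Theorem 4

Take $t_0\le1$. By (F2), the eigenvalues of $\hat\Sigma$ lie in $[c,C]$, and hence so do $\|\bar\beta\|$ and $\|\tilde\beta\|$. By (3.1), each of the vectors
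$$\bar\beta-\tilde\beta,\qquad \beta^o-\tilde\beta,\qquad \hat\Sigma(\bar\beta-\beta^o)$$
equals $\sigma Mu$ for a matrix $M$ of bounded norm determined by $\hat\Sigma$. By Proposition 1 and (F1), their entries are at most $w=C\sigma\tau^{1/2}$ in magnitude. Their restrictions to $S$ have norm $O_p\{\sigma(s/p)^{1/2}\}$. Here $\sigma\le t$.

Since $\tau=o(\xi)$, Lemma 2 applies with $\rho=c\xi^{1/2}$. The last assumption of the theorem gives $\zeta=o_p(1)$ and $w\zeta=o_p\{\sigma(s/p)^{1/2}\}$. There is therefore a $\mu_0$ such that $\hat\beta(\mu_0)$ has support $S$ and
$$\|\hat\beta_S(\mu_0)-\bar\beta_S\|^2=O_p(\sigma^2s/p)=o_p(\tau). \tag{B.8}$$
If $\sigma=0$, take $\mu_0=0$.

Let $v=\bar\beta/\|\bar\beta\|$. At a non-zero vector $b$ with support $T$, the criterion (2.2) equals
$$\Big(\sum_{k\notin T}2v_k^2+\tau|T|\Big)+2\,\mathrm{dist}^2\{v_T,\mathrm{span}(b_T)\}. \tag{B.9}$$
For $t_0$ small, $2v_k^2\le\tau/2$ outside $S$. On $S$, $2v_k^2\ge c\xi\ge2\tau$. So for every $T\ne S$, the first term of (B.9) exceeds its value at $S$ by at least $\tau/2$. By (B.8), the second term is $o_p(\tau)$ at $\hat\beta(\mu_0)$. Any minimizer $\hat\beta$ of the PIC therefore has support $S$ with probability tending to one.

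On this event, the second term of (B.9) is no larger at $\hat\beta$ than at $\hat\beta(\mu_0)$. Hence
$$\mathrm{dist}\{\tilde\beta,\mathrm{span}(\hat\beta)\}\le\|\tilde\beta_S-\bar\beta_S\|+\|\bar\beta_S-\hat\beta_S(\mu_0)\|=O_p\{t(s/p)^{1/2}\}.$$
Since $\tilde\beta$ is a multiple of $\beta$ with norm at least $c$, the bound on $D(\hat\beta,\beta)$ follows. ∎
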